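# True and Pseudo-True Parameters in Nonlinear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear minimum distance models, rotation-invariant beliefs about misspecification make the $J$-statistic informative about the gap between true and pseudo-true parameters. I show that this remains so in nonlinear models, with no bound on the magnitude of misspecification and no curvature or identification conditions. Nonlinearity costs at most one degree of freedom and a Bonferroni correction for the spurious local minima of the correctly specified objective. The underlying inequality is sharp. It yields confidence sets for the true parameter that scale with the $J$-statistic, and a finite-sample Wilks inequality for nonlinear regression. With many moments, pseudo-true fitted values are accurate uniformly over rotation-invariant priors whenever any statistic is.

Keywords: Model Misspecification, Pseudo-True Values, Nonlinear Models, Local Minima

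JEL Codes: C10, C52

## 1 Introduction

Structural models in economics are often estimated by matching moments, and the match is often poor (Andrews, Chen, and Tecchio 2025). Estimates then converge to a pseudo-true value, the minimizer of the population objective (White 1982; Hall and Inoue 2003). A decision-maker who cares about the true parameter needs to know how far apart the two are likely to be.

Andrews, Barnhard, and Carlson (2026), henceforth ABC, answer this question for linear models. They motivate priors under which the misspecification of the moments is rotation-invariant. Under every such prior, an interval around the pseudo-true value, with width proportional to the square root of the population $J$-statistic, covers the true value with the nominal probability. The magnitude of misspecification is unrestricted. For nonlinear models, however, they require misspecification to be local, so that the model can be linearized.

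The usual tools for nonlinear models do not remove this restriction. They compare the curvature of the model to the scale of the errors (Beale 1960; Bates and Watts 1980; Andrews and Mikusheva 2016), and here that scale is arbitrary. A nonlinear model can bend towards the data and absorb most of the misspecification, leaving a small $J$-statistic and a badly wrong pseudo-true value. This paper shows that its ability to do so is controlled by a scale-free quantity: the number $N$ of local minima that the objective can have when the model is correct.

There are three main results. The first is an inequality. Consider a model with $p$ parameters and $k$ moments, with objective $Q$ and minimized value $J$. Let $G_j(c)=\Pr\{\chi^2_j>c\,\chi^2_{k-j}\}$, for independent chi-squared variables. Under every rotation-invariant prior, the true $\theta$ satisfies

$$
\Pr\{Q(\theta)-J>cJ\}\le G_p(c)+(N-1)\frac{G_p(c)+G_{p+1}(c)}{2}.
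$$

A linear model has $N=1$, and the bound is then the exact $F$ tail probability. Neither the additional degree of freedom nor its coefficient can be reduced.

The second result is a confidence set for the true parameter. It:

1. contains the pseudo-true value;
2. has radius, in fitted values, at most an explicit multiple of $\sqrt J$;
3. is valid under any magnitude of misspecification and any failure of identification; and
4. coincides with the $F$-statistic version of ABC's set in linear models.

The third result concerns posterior concentration. ABC show that, with a fixed number of moments, concentration on the pseudo-true value is fragile. I characterize the sequences of models for which, as the number of moments grows, it holds uniformly over rotation-invariant priors. A sufficient condition is that $p+\log N$ be small relative to $k$.

Jeong and Rothenhäusler (2022) and Kline (2026) also use over-identification to learn about random misspecification, in local asymptotic frameworks. Nachman and Thaler (2026) rescale likelihood ratios by a measure of fit. Exact confidence regions for nonlinear regression go back at least to Hartley (1964), but these need not be concentrated near the best-fitting value.

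The geometric approach originates with Hotelling (1939). Naiman (1986) bounds the relevant probability for curves by their length, and Knowles and Siegmund (1989) develop approximations for surfaces. Counts of connected components bound the complexity of algebraic sets (Warren 1968; Zhang and Kileel 2023), and related bounds hold for tube volumes (Lotz 2015; Basu and Lerario 2023; Lezeau and Lotz 2026). These bounds give orders of magnitude, but do not reduce to exact critical values in the linear case. The idea of counting local minima in integral geometry appears, for finite unions of convex bodies, in Matheron (1975) and Schneider (1980). The technical step here is a kinematic inequality for such counts on arbitrary closed sets.

Section 2 describes the setting and Section 3 states the inequality. Section 4 constructs confidence sets and considers sampling uncertainty and weaker assumptions on the prior. Section 5 studies posterior concentration. Proofs follow the references.

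## 2 Setting

### 2.1 Nonlinear Minimum Distance Model

A researcher observes a distribution $P$ and is interested in $\theta\in\Theta\subseteq\mathbb R^p$. The model states that

$$
g(\theta;P)=Y(P)-X(\theta;P)=0,
$$

where $g$ takes values in $\mathbb R^k$. Unless noted otherwise, $1\le p\le k-2$. I suppress dependence on $P$, call $X(\theta)$ a fitted value, and write $\mathcal M$ for the closure of $\{X(\theta):\theta\in\Theta\}$.

The only regularity required is that $\mathcal M$ be at most $p$-dimensional. A tangent direction at $x_0\in\mathcal M$ is a limit of $(x_n-x_0)/|x_n-x_0|$ with $x_n\in\mathcal M\setminus\{x_0\}$ and $x_n\to x_0$.

**Assumption 1.**

(i) $\mathcal M$ is contained in a countable union of Lipschitz images of bounded subsets of $\mathbb R^p$.

(ii) At each point of a dense subset of $\mathcal M$, the tangent directions lie in a subspace of dimension $p$.

This holds if $\mathcal M$ is a $C^1$ submanifold of dimension at most $p$, with or without boundary. Lemma 1 shows that it also allows kinks, self-intersections, and singular Jacobians.

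**Example: Factor Model.** Suppose that $p$ measurements load on one standardized factor, with loadings $\theta$. Let $Y$ be their covariance matrix, net of known error variances. If the errors are uncorrelated with each other and with the factor, then $Y=X(\theta)=\theta\theta'$, which gives $k=p(p+1)/2$ moments. The sign of $\theta$ is unidentified and the Jacobian vanishes at zero. △

**Example: Mixed Logit.** Let $Y_j$ be the purchase rate at price $j=1,\dots,k$. With two consumer types and logistic function $\Psi$,

$$
X_j(\theta)=\lambda\Psi(a_1+b_1j)+(1-\lambda)\Psi(a_2+b_2j).
$$

Here $p=5$, and $\lambda$ is unidentified when the types coincide. △

### 2.2 Misspecification and Pseudo-True Values

As in ABC, the true $\theta$ remains well defined when the model fails, and $\eta=Y-X(\theta)$ measures the failure. In the examples, $\eta$ could reflect correlated measurement errors or endogenous prices.

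For a positive definite weighting matrix $W$, let $\langle x,z\rangle_W=x'Wz$ and

$$
Q(\vartheta)=\|Y-X(\vartheta)\|_W^2,\qquad J=\min_{\vartheta\in\Theta}Q(\vartheta).
$$

I assume that the minimum is attained. The pseudo-true value $\theta_W$ is any measurable choice of minimizer. Probabilities are computed under a prior $\pi$ on $(P,\theta)$.

**Assumption 2.** Conditional on $(\theta,W,X(\cdot))$, the distribution of $W^{1/2}\eta$ is invariant under orthogonal transformations.

In the linear model, ABC derive this property from the sufficiency of the objective for decision-making, together with independence and mean-zero conditions. I take it as the primitive. The distribution of $\|\eta\|_W$ is arbitrary and may depend on $\theta$.

### 2.3 Local Minima

Define

$$
N=\sup_{y\in\mathcal M,\ V\succ0}\#\big\{\text{strict local minimizers of }x\mapsto\|y-x\|_V^2\text{ on }\mathcal M\big\}.
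$$

Since $y\in\mathcal M$, these are objectives under correct specification. One minimizer is $y$ itself, so $N-1$ counts spurious local minima. The count is over fitted values, so observationally equivalent parameters are counted once. Both $N$ and Assumption 1 are unchanged by invertible affine transformations of $\mathcal M$.

If $\mathcal M$ is a union of $m$ convex sets, then $N\le m$. More general models are covered by the following lemma.

**Lemma 1.**

(i) If $X(\cdot)$ is definable in an o-minimal structure, then Assumption 1 holds and $N<\infty$. This includes every model specified by finitely many arithmetic operations, exponentials, logarithms, and inequalities.

(ii) Suppose $\mathcal M$ is the closure of the image of $\mathbb R^p$ under $u/w$, where $w>0$ and the coordinates of $u$ are polynomials, all of degree at most $d\ge1$. Then $N\le(3d+1)^p$. If $w=1$, then $N\le(2d-1)^p$.

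**Example: Factor Model (Continued).** The model is quadratic, so $N\le3^p$. △

**Example: Mixed Logit (Continued).** Substitute $e^{a_i}=s_i^2$, $e^{b_i}=t_i^2$, and $\lambda=1/(1+v^2)$. The model becomes rational with $d=2k^2+6k+2$, so $\log N=O(\log k)$. △

## 3 Local Minima and Undetected Misspecification

Misspecification goes undetected when it resembles a change in the parameter. The strongest such resemblance is measured by

$$
R(\theta)=\sup_{x\in\mathcal M\setminus\{X(\theta)\}}\frac{\langle\eta,\,x-X(\theta)\rangle_W}{\|\eta\|_W\,\|x-X(\theta)\|_W},
$$

with $R(\theta)=0$ if $\eta=0$ or $\mathcal M$ is a single point. In a linear model, $R(\theta)^2$ is the uncentered $R^2$ from a weighted regression of $\eta$ on the Jacobian.

For $c>0$, write $\rho=\sqrt{c/(1+c)}$. Then $G_j(c)$ is the probability that a uniformly distributed unit vector in $\mathbb R^k$ has a projection longer than $\rho$ on a fixed $j$-dimensional subspace. The following is the main result.

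**Proposition 1.** Under Assumptions 1 and 2, for every $c>0$,

$$
\Pr\nolimits_\pi\{R(\theta)>\rho\mid\theta,W,X(\cdot)\}\le B(c):=G_p(c)+(N-1)\frac{G_p(c)+G_{p+1}(c)}{2}.\tag{1}
$$

The first term is the contribution of the tangent plane. Each further term is the probability generated by one affine $p$-plane that misses the true fitted value. Thus a model with at most $N$ local minima obeys the Bonferroni bound for a choice among $N$ linear models, even if it is curved everywhere.

For intuition, note that $R(\theta)>\rho$ means that a randomly oriented cone with vertex $X(\theta)$ contains another point of $\mathcal M$. Approximate the cone by a polyhedral one. Unless it contains a tangent direction, there is a nearest such point, and this point lies on some face. It is therefore a local minimum of the correctly specified objective, subject to the linear restrictions defining that face.

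Imposing linear restrictions is the limit of putting large weight on them, so each face offers at most $N-1$ candidates. A candidate must lie within the face, and its Lagrange multipliers must have the right signs. The probabilities of these two events can be bounded without reference to the model. Since $\mathcal M$ need not be smooth, much of the proof consists of finding a substitute for the multipliers.

**Proposition 2.** The following hold with models and priors satisfying Assumptions 1 and 2.

(i) Let $k\ge2p+2$ and $m\ge1$. For all sufficiently large $c$, equality holds in (1) for some model with $N=m$ and some prior.

(ii) Let $k\ge2p+2$ and $m\ge1$. For all sufficiently large $c$, there are a model with $N\le2m+1$ and a prior such that
$$\Pr\nolimits_\pi\{Q(\theta)-J>cJ\}=mG_{p+1}(c).$$
The ratio of this probability to $B(c)$, evaluated at $N=2m+1$, tends to one as $c\to\infty$.

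(iii) For every $k>p$ and $c>0$, there are a model with $N<\infty$ and a prior such that $Q(\theta)-J>cJ$ with probability one. If $k=p+1$, one can take $N\le3$.

Part (ii) shows that the extra degree of freedom is needed even for the objective function itself. Part (iii) shows that no critical value depending only on $(k,p)$ is valid. It also shows that one over-identifying restriction, which suffices in linear models, is no longer enough.

**Example: Factor Model (Continued).** The definition of $N$ cannot be limited to the researcher's own weighting matrix. Under the Frobenius norm, the stationary points of $\|zz'-\vartheta\vartheta'\|^2$ are $0$ and $\pm z$, and there are no spurious local minima. Now let $\theta=0$ and let $\eta$ be standard normal in this norm. Then $Q(\theta)-J$ is the square of the positive part of the largest eigenvalue of $\eta$. Hence $(Q(\theta)-J)/p\to2$ in probability as $p\to\infty$ (Anderson, Guionnet, and Zeitouni 2010, Section 2.1). The linear-model critical value gives $cJ/p\to1$, so its coverage tends to zero. △

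## 4 Confidence Sets under Global Misspecification

Suppose $N<\infty$ and let $c$ solve $B(c)=\beta$, where $N$ may be replaced by any upper bound. Define

$$
CS=\Big\{\vartheta\in\Theta:\ Q(\vartheta)-J\le cJ,\quad \|X(\vartheta)-X(\theta_W)\|_W^2\le4cJ\Big\}.
$$

**Proposition 3.** Under Assumptions 1 and 2,

$$
\Pr\nolimits_\pi\{\theta\in CS\mid\theta,W,X(\cdot)\}\ge1-\beta,
$$

and hence $\Pr_\pi\{\theta\in CS\}\ge1-\beta$.

The first constraint says that the true parameter fits nearly as well as the pseudo-true one. The second excludes distant fitted values, even those that fit almost equally well. In a linear model the second constraint is redundant and $CS$ is the $F$ ellipsoid. When also $p=1$, it is exactly ABC's interval.

The correction grows slowly with $N$. For $p=1$, $k=10$, and $\beta=0.05$, the value of $c$ is about $0.57$, $1.03$, and $1.68$ for $N=1$, $2$, and $5$. In general $B\le NG_{p+1}$, and Markov's inequality applied to $\exp\{(\chi^2_{p+1}-c\chi^2_{k-p-1})/4\}$ gives

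$$
B(c)\le N\,2^{(p+1)/2}(1+c/2)^{-(k-p-1)/2}.\tag{2}
$$

Thus $c=O\big((p+\log(N/\beta))/k\big)$ when this ratio is small.

For a given model, one could instead simulate the distribution of $J$ conditional on $Q(\vartheta)$ at every $\vartheta$. That requires a global optimization for each draw and gives no advance guarantee on the size of the set. Proposition 1 bounds all the resulting critical values at once.

Projecting $CS$ gives simultaneous confidence sets for all functions of $\theta$. For a single linear function in a linear model with $p>1$, this is more conservative than ABC's $t$ interval.

### 4.1 Confidence Sets in Finite Samples

Proposition 3 holds unchanged with sample moments if Assumption 2 is imposed on their value at the true $\theta$. When the scale of the errors is known, there is also a finite-sample counterpart to Wilks' theorem.

**Proposition 4.** Suppose $Y\sim N(X(\theta),W^{-1})$, where $W$ and $X(\cdot)$ are nonrandom and Assumption 1 holds. For every $\theta\in\Theta$ and $t>0$,

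$$
\Pr\{Q(\theta)-J>t\}\le\Pr\{\chi^2_p>t\}+(N-1)\frac{\Pr\{\chi^2_p>t\}+\Pr\{\chi^2_{p+1}>t\}}{2}.
$$

This is a frequentist statement. It gives a single likelihood ratio critical value for Gaussian nonlinear regression that is valid at every parameter value, including those where identification fails.

### 4.2 Confidence Sets without Rotation-Invariance

Assumption 2 requires the weighting matrix to match beliefs about the relative reliability of the moments. Because $N$ does not depend on $W$, this can be relaxed.

Let $\Delta=W(X(\theta_W)-X(\theta))$ and define the heteroskedasticity-robust statistic

$$
T(\theta)=\frac{\sum_i\Delta_i\,g_i(\theta)}{\big(\sum_i\Delta_i^2\,g_i(\theta)^2\big)^{1/2}},
$$

with $0/0=0$.

**Proposition 5.** Suppose Assumption 1 holds. Conditional on $(\theta,W,X(\cdot))$, suppose the coordinates of $\eta$ are nonzero and its distribution is unchanged by reversing the sign of any one coordinate. Then for every $s>1$,

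$$
\Pr\nolimits_\pi\{T(\theta)^2>1.6\,(p+1)s\mid\theta,W,X(\cdot)\}\le N\,(se^{1-s})^{(p+1)/2}.
$$

Inverting this bound gives a confidence set that allows independent, symmetric errors with arbitrary unknown scales. The constants are not claimed to be sharp. Efron (1969) and Pinelis (1994) study linear problems under the same symmetry.

## 5 Posterior Concentration with Many Moments

Proposition 3 bounds the cost of acting as if the pseudo-true value were true. Suppose a loss function satisfies

$$
|L(a,\theta)-L(a,\vartheta)|\le\ell\,\|X(\theta)-X(\vartheta)\|_W
$$

for all actions $a$. With probability at least $1-\beta$, an action that is optimal at $\theta_W$ then has loss within $4\ell\sqrt{cJ}$ of the best action at $\theta$. This is small relative to the observed misfit whenever $c$ is small.

To characterize when such a conclusion is available, consider a sequence of models with nonrandom $(X(\cdot),W)$ and $k\to\infty$. Call a sequence of statistics $\hat X(Y)$ *uniformly accurate* if, for every $\varepsilon>0$,

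$$
\sup_\pi\Pr\nolimits_\pi\big\{\|\hat X(Y)-X(\theta)\|_W>\varepsilon\sqrt J\big\}\to0,
$$

where the supremum is over all priors satisfying Assumption 2. This probability is the ex-ante expected posterior mass outside a ball around $\hat X(Y)$.

Let $e^D$ be the largest number of points of $\mathcal M$ that lie in a closed ball of radius $r$ and are more than $r/2$ apart. Distances are in the $W$-norm, and the supremum is over all balls and all $r>0$.

**Proposition 6.** The following are equivalent:

(a) some sequence of statistics is uniformly accurate;

(b) $X(\theta_W)$ is uniformly accurate;

(c) $D/k\to0$.

Under Assumption 1, all three hold if $(p+\log N)/k\to0$.

The equivalence uses the local entropy method of Le Cam (1973) and Birgé (1983). It shows that whenever all Bayesians in this class can agree on the true fitted values, they can agree on the pseudo-true ones. The convergence covers heavy-tailed priors and arbitrary mixtures within the class. It does not conflict with ABC's fragility results, which hold $k$ fixed. Passing from fitted values to $\theta$ requires an identification condition, as it would under correct specification.

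**Examples (Continued).** In the factor model, $(p+\log N)/k=O(1/p)$. In the mixed logit model it is $O((\log k)/k)$. Pseudo-true fitted values are uniformly accurate in both. △

## 6 Conclusion

Under rotation-invariant beliefs, the misfit of a nonlinear model bounds the error in its pseudo-true fitted values, however large the misspecification. The bound depends only on the numbers of moments, parameters, and local minima.

Applying it requires an upper bound on $N$, and numerical search alone provides only lower bounds. With many moments, however, $N$ enters the critical value logarithmically, so even crude bounds such as those of Lemma 1 are informative.

## 7 Proofs

Throughout, $|\cdot|$ is the Euclidean norm and $O$ is a Haar-distributed orthogonal matrix. A function on a subset of $\mathbb R^k$ has at most countably many strict local minimizers, since each is the unique minimizer in some rational ball. Events below that assert the existence of a given number of such minimizers are projections of Borel sets, and hence are measurable for the completed measures.

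**Proof of Lemma 1.** (i) I use the following facts from van den Dries (1998, Chapters 3, 4, and 7):

- Taking definable images and closures does not raise dimension.
- A definable set is a finite disjoint union of definable $C^1$ submanifolds, called cells.
- For a cell $C$, the set $\overline C\setminus C$ has smaller dimension than $C$.
- Countable definable sets are finite, and the finite members of a definable family have bounded cardinality.

The real field with exponentiation is o-minimal by Wilkie (1996).

The first two facts give Assumption 1(i). Given an open ball meeting $\mathcal M$, choose a cell of largest dimension among those meeting the ball. By the third fact, it has a point in the ball outside the closures of all other cells. Near this point $\mathcal M$ is a submanifold of dimension at most $p$, which gives Assumption 1(ii). The sets of strict local minimizers form a definable family indexed by $(y,V)$, so the last fact gives $N<\infty$.

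(ii) Write $X=u/w$ and $q(x)=\|y-x\|_V^2$. Let $x_1,\dots,x_m$ be strict local minimizers of $q$ on $\mathcal M$. Choose disjoint closed balls $B_i$ centered at these points with $\min_{\mathcal M\cap\partial B_i}q>q(x_i)$, where the minimum over an empty set is infinite. By density, there is $\vartheta_i$ with $X(\vartheta_i)$ interior to $B_i$ and $q(X(\vartheta_i))<\min_{\mathcal M\cap\partial B_i}q$.

For small $\epsilon>0$ and all $|a|\le1$, the function

$$
F(\vartheta)=q(X(\vartheta))+\epsilon|\vartheta-a|^2
$$

therefore attains its minimum over $X^{-1}(B_i)$ at a point mapped to the interior of $B_i$. This gives $m$ distinct critical points. By Sard's theorem they are nondegenerate for almost every $a$. They solve the $p$ polynomial equations $w^3\nabla F=0$, which have degree at most $3d+1$, or $2d-1$ if $w=1$. Bézout's theorem bounds the number of nondegenerate solutions by the product of the degrees. □

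The next two lemmas apply to any closed set $\mathcal M\subseteq\mathbb R^k$ and any continuous $f:\mathbb R^k\to\mathbb R$. Write $S(E)$ for the set of nonzero strict local minimizers of $f$ on $\mathcal M\cap E$.

For a subspace $L$ and $x\in S(L)$, call a closed convex cone $\Gamma\subseteq L^\perp$ *admissible* if it has nonempty interior in $L^\perp$ and $x\in S(L+\Gamma)$. The vector $a$ in the next lemma takes the place of a Lagrange multiplier.

**Lemma 2.** Let $1\le j\le k-1$. For almost every subspace $L$ of codimension $j$ and every $x\in S(L)$, there is a nonzero $a\in L^\perp$ such that all admissible cones lie in $\{u:a'u\ge0\}$.

**Proof of Lemma 2.** Write $z=(z^1,z^2)\in\mathbb R^{k-j}\times\mathbb R^j$. Almost every $L$ is a graph $L_A=\{z:z^2=Az^1\}$, and a null set of matrices $A$ corresponds to a null set of subspaces. Identify $L_A^\perp$ with $\mathbb R^j$ through the linear map $z\mapsto z^2-Az^1$.

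Suppose the conclusion fails at $(L_A,x)$. Let $U$ be the union of the interiors of the admissible cones. By the separating hyperplane theorem, the convex hull of $U$ contains zero. Since $U$ is an open cone, it contains nonzero vectors $u_1,\dots,u_m$ that sum to zero, and these can be taken rational. For some rational $\delta>0$, we then have

$$
f(z)>f(x)\quad\text{whenever } z\in\mathcal M,\ \ 0<|z-x|<\delta,\ \ z^2-Az^1\in\bigcup_i\{tu_i:t>0\}.\tag{3}
$$

Since $x\in L_A$ is nonzero, $x^1\ne0$. So $x$ lies in a rational ball $\mathcal B$, of diameter less than $\delta$, on which some coordinate $z^1_l$ has constant sign $\sigma\in\{-1,1\}$.

There are countably many choices of $(u_1,\dots,u_m,\delta,\mathcal B,l)$. Fix one, and let $Z$ be the set of matrices $A$ for which some $x\in\mathcal M\cap\mathcal B\cap L_A$ satisfies (3). It suffices to show that $Z$ is null. The pairs $(A,x)$ violating (3) form a projection of a $\sigma$-compact set. Hence $Z$ is a projection of a Borel set and is measurable.

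Suppose $Z$ has positive measure. For $e_l$ the $l$th basis vector, put

$$
A_i=A+t\sigma(u_1+\dots+u_i)e_l',\qquad i=0,\dots,m,
$$

so that $A_m=A_0=A$. By continuity of translation in $L^1$, for small $t>0$ there is an $A$ such that every $A_i$ belongs to $Z$. Choose corresponding points $x_i$, with $x_m=x_0$. Then

$$
x_i^2-A_{i-1}x_i^1=(A_i-A_{i-1})x_i^1=t\sigma(e_l'x_i^1)\,u_i
$$

is a positive multiple of $u_i$. In particular $x_i\ne x_{i-1}$, and both points lie in $\mathcal B$. Applying (3) at $(A_{i-1},x_{i-1})$ gives $f(x_i)>f(x_{i-1})$ for each $i$. Thus $f(x_m)>f(x_0)$, a contradiction. □

Let $K\subset\mathbb R^k$ be a polyhedral cone that has nonempty interior and contains no line. For a face $F$ with span $L_F$, let $\Gamma_F$ be the projection of $K$ on $L_F^\perp$. Near any point in the relative interior of $F$, the cone $K$ coincides with $L_F+\Gamma_F$.

Let $\alpha(F)$ be the fraction of the unit sphere of $L_F$ that lies in $F$. Let $\gamma(F)$ be the fraction of unit vectors $a\in L_F^\perp$ with $a'u\ge0$ for all $u\in\Gamma_F$, and set $\gamma(K)=1$. The conic intrinsic volumes of $K$ are

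$$
v_i(K)=\sum_{\dim F=i}\alpha(F)\gamma(F).
$$

The conic Crofton formula (Schneider and Weil 2008, Section 6.5; Amelunxen et al. 2014, Section 5) states that for a subspace $E$ of dimension $m\ge1$,

$$
\Pr\{OK\cap E\ne\{0\}\}=2\big(v_{k-m+1}(K)+v_{k-m+3}(K)+\cdots\big),\tag{4}
$$

where $v_i=0$ for $i>k$.

**Lemma 3.** For $K$ as above and $L_j$ a uniformly distributed subspace of codimension $j$,

$$
\mathbb E\,\#S(OK)\le\sum_{j=0}^{k-1}v_{k-j}(K)\,\mathbb E\,\#S(L_j).
$$

**Proof of Lemma 3.** Each point of $S(OK)$ lies in the relative interior of $OF$ for exactly one face $F\ne\{0\}$. Fix such a face, of codimension $j$.

Replace $O$ by $O(O_1\oplus O_2)$, where $O_1$ and $O_2$ are Haar orthogonal transformations of $L_F$ and $L_F^\perp$, and all three are independent. This leaves the distribution unchanged. Condition on $O$, and let $L=OL_F$.

A minimizer $x$ associated with $F$ must belong to the countable set $S(L)$, which does not depend on $(O_1,O_2)$. It must also satisfy two conditions:

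- $x\in OO_1F$, which has probability $\alpha(F)$.
- If $j\ge1$, the cone $OO_2\Gamma_F$ is admissible for $(L,x)$. By Lemma 2, for almost every $O$ this requires the cone to lie in a half-space determined by $(L,x)$, which has probability $\gamma(F)$.

The conditions involve $O_1$ and $O_2$ separately, so they are independent. The expected contribution of $F$ is therefore at most $\alpha(F)\gamma(F)\,\mathbb E\,\#S(L_j)$. Summing over faces proves the lemma. □

**Proof of Proposition 1.** Assume $N<\infty$, since otherwise there is nothing to prove.

*Step 1: Reductions.* Condition on $(\theta,W,X(\cdot))$ and on $\eta\ne0$. After a linear transformation, $W=I$ and $\eta/|\eta|$ is distributed as $Oe$ for a fixed unit vector $e$. Let $C=\{x:e'x>\rho|x|\}$ and

$$
\varphi(x_0)=\Pr\{(x_0+OC)\cap\mathcal M\ne\emptyset\}.
$$

It suffices to show $\varphi(x_0)\le B(c)$ for every $x_0\in\mathcal M$.

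Since $C$ is open, Fatou's lemma shows that $\varphi$ is lower semicontinuous. By Assumption 1(ii), we may therefore suppose that the tangent directions at $x_0$ lie in a $p$-dimensional subspace $E_0$. Translate so that $x_0=0$.

The cones generated by initial segments of a dense sequence in $C$ increase to $C\cup\{0\}$. So it suffices to show

$$
\Pr\{\mathcal M\cap OK\ne\{0\}\}\le B(c)
$$

for each polyhedral cone $K\subset C\cup\{0\}$ with nonempty interior. Such a cone contains no line. For any subspace $E$ of dimension $m$, it also satisfies

$$
\Pr\{OK\cap E\ne\{0\}\}\le\Pr\{OC\cap E\ne\emptyset\}=G_m(c).\tag{5}
$$

Averaging (4) over $m=p$ and $m=p+1$ and using (5) gives

$$
\sum_{j=0}^pv_{k-j}(K)\le\frac{G_p(c)+G_{p+1}(c)}2.\tag{6}
$$

*Step 2: Generic uniqueness.* Let $H$ be a nonempty closed set containing no pair of distinct points $x,-x$. The map $V\mapsto\min_{x\in H}x'Vx$ is concave on the positive definite matrices, and hence differentiable almost everywhere. Each minimizer $x$ supplies the supergradient $xx'$. So the minimizer is unique for almost every $V$.

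*Step 3: Counting minima on subspaces.* Take $f(x)=x'Vx$ with $V$ positive definite. I claim that $\#S(L)\le N-1$ for every subspace $L$.

Given distinct $x_1,\dots,x_m\in S(L)$, choose disjoint closed balls $B_i$ centered at these points. Take them small enough that $0\notin B_i$ and $f>f(x_i)$ on $\mathcal M\cap L\cap\partial B_i$. Let $\tilde V=V+t\Pi$, where $\Pi$ is the projection on $L^\perp$. By compactness, for large $t$,

$$
\min_{x\in\mathcal M\cap\partial B_i}x'\tilde Vx>x_i'\tilde Vx_i\qquad\text{for all }i.
$$

These inequalities survive small perturbations of $\tilde V$. By Step 2, we can choose a perturbation with a unique minimizer on each $\mathcal M\cap B_i$. Each such minimizer is interior to its ball, and so is a strict local minimizer on $\mathcal M$. The origin is another. Hence $m+1\le N$.

*Step 4: Subspaces of high codimension.* If $j>p$, then $\mathcal M\cap L_j=\{0\}$ almost surely. To see this, write $L_j=\ker A$ for a standard normal $j\times k$ matrix $A$.

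Take one of the Lipschitz images in Assumption 1(i), and remove a fixed ball around the origin. What remains is covered by $O(\epsilon^{-p})$ balls of radius $\epsilon$ centered in it. On the event $\|A\|\le b$, the kernel meets the ball centered at $x$ only if $|Ax|\le b\epsilon$. This has probability $O(\epsilon^j)$, uniformly in $x$. Let $\epsilon\to0$, and take countable unions over $b$, the removed ball, and the Lipschitz images.

*Step 5: Conclusion.* Let $H=(\mathcal M\cap OK)\setminus\{0\}$. If zero is a limit point of $H$, then the closed cone $OK$ contains a tangent direction, so $OK\cap E_0\ne\{0\}$. By (5), this has probability at most $G_p(c)$.

Otherwise $H$ is closed. Draw a positive definite $V$ from a density, independently of $O$. If $H$ is closed and nonempty, Step 2 shows that $x'Vx$ almost surely has a unique minimizer on $H$. This point belongs to $S(OK)$. Applying Lemma 3 conditional on $V$, followed by Steps 3 and 4 and then (6), gives

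$$
\Pr\{H\text{ closed and nonempty}\}\le\mathbb E\,\#S(OK)\le(N-1)\sum_{j=0}^pv_{k-j}(K)\le(N-1)\frac{G_p(c)+G_{p+1}(c)}2.
$$

Adding the two cases proves (1). □

**Proof of Proposition 2.** In each construction $W=I$, the true fitted value is zero, and $\eta$ is uniform on the unit sphere. The sets $\mathcal M$ are finite unions of disjoint $p$-planes, $p$-spheres, and points. They satisfy Assumption 1 and can be parameterized continuously by disjoint balls in $\mathbb R^p$. Write $\Pi_i$ for the projection on a subspace $E_i$.

When $k\ge2p+2$, there are $(p+1)$-dimensional subspaces $E_1,\dots,E_m$ that pairwise meet only at zero. For example, take $E_i=\{(z,iz,0):z\in\mathbb R^{p+1}\}$. For $c$ large, the events $\{|\Pi_i\eta|>\rho\}$ are disjoint.

(i) Let $\mathcal M$ consist of a $p$-dimensional subspace of $E_1$ and, for each $i\ge2$, an affine hyperplane of $E_i$ that misses zero. This is a union of $m$ disjoint affine sets, so $N=m$.

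The first set contributes $G_p(c)$ to $\Pr\{R>\rho\}$. Each of the others generates a cone whose closure is a half-space of $E_i$. The projection of $\eta$ on this half-space is either $\Pi_i\eta$ or the projection on the $p$-dimensional boundary, according to the sign of the normal coordinate. That sign is independent of both lengths, so the contribution is $(G_p(c)+G_{p+1}(c))/2$. The events are disjoint, so equality holds in (1).

(ii) Let $\mathcal M$ consist of zero and the spheres of radius $\rho$ about zero in $E_1,\dots,E_m$.

A quadratic function has at most two strict local minimizers on a sphere. Indeed, any three would lie on a circle in the sphere, on which the function is a trigonometric polynomial of degree at most two. Unless constant, such a polynomial has at most four critical points and hence at most two strict local minima. Thus $N\le2m+1$.

The squared distance from $\eta$ to the $i$th sphere is $1-2\rho|\Pi_i\eta|+\rho^2$. Since $Q(\theta)=1$,

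$$
Q(\theta)-J>cJ\iff J<1-\rho^2\iff\max_i|\Pi_i\eta|>\rho.\tag{7}
$$

This has probability $mG_{p+1}(c)$. As $c\to\infty$, $G_j(c)$ has exact order $c^{-(k-j)/2}$. So $G_p/G_{p+1}\to0$, which gives the stated ratio.

(iii) As $E$ ranges over $(p+1)$-dimensional subspaces, the open sets of unit vectors with projection on $E$ longer than $\rho$ cover the unit sphere. Take a finite subcover and use the construction in (ii). The spheres may now intersect, but $\mathcal M$ is semi-algebraic, so Lemma 1 applies. The event (7) is then certain. If $k=p+1$, the single subspace $\mathbb R^k$ suffices. □

**Proof of Proposition 3.** Let $d=\|X(\theta_W)-X(\theta)\|_W$. If $R(\theta)\le\rho$, then

$$
J=Q(\theta)-2\langle\eta,X(\theta_W)-X(\theta)\rangle_W+d^2\ge Q(\theta)-2\rho\,d\sqrt{Q(\theta)}+d^2.
$$

The right side is at least $(1-\rho^2)Q(\theta)$, so $Q(\theta)\le(1+c)J$. Since $J\le Q(\theta)$, the same inequality gives $d\le2\rho\sqrt{Q(\theta)}$. Hence

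$$
d^2\le4\rho^2(1+c)J=4cJ.
$$

Thus $\theta\in CS$ whenever $R(\theta)\le\rho$, and Proposition 1 applies. □

**Proof of Proposition 4.** Normalize $W=I$ and $X(\theta)=0$. Let $Z=|\eta|\max\{R(\theta),0\}$. Then

$$
Q(\theta)-J=\sup_{x\in\mathcal M}\,(2\eta'x-|x|^2)\le Z^2.
$$

Condition on $|\eta|^2=s$. If $s\le t$, then $Z^2\le t$. If $s>t$, apply Proposition 1 with $\rho^2=t/s$. At this value, $G_j$ is the conditional probability that $\sum_{i\le j}\eta_i^2>t$. Integrating over $s$ gives the stated bound for $\Pr\{Z^2>t\}$, and hence for $Q(\theta)-J$. □

**Proof of Proposition 5.** Condition also on $(|\eta_i|)_{i\le k}$. The vector $\epsilon$ of signs of $\eta$ is then uniform on $\{-1,1\}^k$. The set

$$
\tilde{\mathcal M}=\operatorname{diag}(|\eta_i|)\,W\,(\mathcal M-X(\theta))
$$

contains zero, satisfies Assumption 1, and has the same $N$ as $\mathcal M$. Define the convex, positively homogeneous function

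$$
Z(v)=\max\Big\{0,\ \sup_{u\in\tilde{\mathcal M}\setminus\{0\}}u'v/|u|\Big\}.
$$

Since $J\le Q(\theta)$, the numerator of $T(\theta)$ is nonnegative. Thus $0\le T(\theta)\le Z(\epsilon)$.

For $\xi\sim N(0,I)$, the proof of Proposition 4 gives $\Pr\{Z(\xi)^2>t\}\le N\Pr\{\chi^2_{p+1}>t\}$. Also, $\mathbb E[\xi\mid\operatorname{sign}\xi]=\mu\operatorname{sign}\xi$, where $\mu=\mathbb E|\xi_1|$ and $\mu^2>1/1.6$. By Jensen's inequality, for $0<\lambda<1/2$,

$$
\mathbb E\exp\{\lambda Z(\epsilon)^2/1.6\}\le\mathbb E\exp\{\lambda Z(\xi)^2\}\le N(1-2\lambda)^{-(p+1)/2}.
$$

Markov's inequality with $1-2\lambda=1/s$ completes the proof. □

**Proof of Proposition 6.** Normalize $W=I$. Clearly (b) implies (a).

*(c) implies (b).* Condition on $\theta$ and $|\eta|$. There is no error if $\eta=0$. Otherwise translate and rescale so that $X(\theta)=0$ and $|\eta|=1$, which leaves $D$ unchanged. The point $\hat x=X(\theta_W)$ satisfies $|\hat x|^2\le2\eta'\hat x$, so $|\hat x|\le2$.

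Fix $\varepsilon\in(0,1)$ and an integer $l$ with $2^{1-l}\le\varepsilon^2/4$. Taking maximal separated sets $l$ times covers $\mathcal M\cap\{|x|\le2\}$ by at most $e^{lD}$ balls of radius $\varepsilon^2/4$. We may take their centers to have norm at most three.

If $|\hat x|\ge\varepsilon$, then $\eta'\hat x\ge\varepsilon^2/2$, so some center $z$ has $\eta'z\ge\varepsilon^2/4$. For a unit vector $u$, $\Pr\{u'\eta\ge t\}\le e^{-kt^2/2}$ (Ball 1997, Lemma 2.2). Therefore

$$
\Pr\{|\hat x|\ge\varepsilon\}\le\exp(lD-k\varepsilon^4/288)\to0,
$$

uniformly in the conditioning variables. If $|\hat x|<\varepsilon$, then $\sqrt J>1-\varepsilon$, so $|\hat x|<\varepsilon\sqrt J/(1-\varepsilon)$. This proves (b).

*(a) implies (c).* Suppose $D>\delta k$ along a subsequence, for some $\delta>0$. Approximating points of $\mathcal M$ by fitted values, we find $n\ge e^{\delta k}$ fitted values that are more than $r/2$ apart and lie within $2r$ of some point $x_0$.

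Let $X(\theta)$ be uniform on these values. Independently, let $\eta\sim N(0,\sigma^2I)$ with $\sigma^2=8r^2/(\delta k)$. Comparison with $N(x_0,\sigma^2I)$ bounds the mutual information between $X(\theta)$ and $Y$ by

$$
\frac{(2r)^2}{2\sigma^2}=\frac{\delta k}{4}.
$$

By Fano's inequality, every statistic has error greater than $r/4$ with probability at least $3/4-o(1)$. Moreover, $J\le|\eta|^2\le16r^2/\delta$ with probability tending to one. So the error exceeds $(\sqrt\delta/16)\sqrt J$ with probability at least $3/4-o(1)$, and (a) fails.

*The sufficient condition.* Proposition 1 and the proof of Proposition 3, with $c=\varepsilon^2/4$, give

$$
\sup_\pi\Pr\nolimits_\pi\{\|X(\theta_W)-X(\theta)\|_W>\varepsilon\sqrt J\}\le B(\varepsilon^2/4).
$$

By (2), this tends to zero when $(p+\log N)/k\to0$. □
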